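# Bicriteria Approximation of *k*-Colorable Subgraphs in Perfect Graphs, Without Finding Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukunaga, Halldórsson and Nagamochi showed that, given a perfect graph with nonnegative vertex weights and integers $k\ge1$ and $t\ge2$, one can find in polynomial time an induced $tk$-colorable subgraph that omits at most $t/(t-1)$ times the weight omitted by a heaviest $k$-colorable one. Their proof depends on an algorithm for finding large cliques in perfect graphs. We give a one-page proof whose only subroutine is Gaussian elimination. It never searches for a clique, and it applies to every graph if "$tk$-colorable" is replaced by "of clique number at most $tk$".

## 1 Introduction

A laboratory owns $k$ microscopes and has a list of bookings. Some pairs of bookings cannot share an instrument, and any booking that is turned away must be compensated. Finding the cheapest set to turn away is hard. The manager may therefore settle for a plan with twice as many microscopes and at most twice the least possible compensation.

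In terms of the conflict graph, the exact task is the following.

**Maximum $k$-Colorable Subgraph ($k$-MCS):**
**Given:** A graph $G=(V,E)$, rational weights $w_v\ge0$, and an integer $k\ge1$.
**Find:** A set $S\subseteq V$ that induces a $k$-colorable subgraph.
**Minimize:** The omitted weight $w(V\setminus S)$.

Write $\mathrm{OPT}_k$ for the minimum. Following [9], a set $S$ is an *$(a,b)$-approximation* if $G[S]$ is $ak$-colorable and $w(V\setminus S)\le b\cdot\mathrm{OPT}_k$. The central approximation result of Fukunaga, Halldórsson and Nagamochi [9, Theorem 1] is a $(t,\frac{t}{t-1})$-approximation for perfect graphs. Their bounds for several cost coloring problems on these graphs follow from it.

**Our Results and Techniques** We reprove that theorem in Section 2, with arbitrary weights and with $k$ and $t$ part of the input.

The proof in [9] is a local ratio argument (see [5]): find a clique of size $tk+1$, lower its weights uniformly, discard the vertices that reach zero, and repeat. The accounting is short, but finding the clique amounts to solving the maximum clique problem in perfect graphs. A complete proof along these lines has three layers:

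1. a decision procedure for the clique number of a perfect graph;
2. a reduction from finding a clique to that decision problem;
3. the local ratio loop.

We replace the three layers by one loop, which adjusts a matrix and keeps the vertices with large diagonal entries. One evaluation of a quadratic form shows that these vertices contain no large clique. As long as no good solution has been found, every step brings the matrix closer to one that encodes an optimal solution, and this cannot continue for long. No optimization algorithm is cited, and perfection is used only through its definition. The gain is in the proof, and we claim no improvement in running time.

**Related work** We know of two approaches to the first layer above. Grötschel, Lovász and Schrijver [10] compute the theta function of Lovász [13] by the ellipsoid method, which other semidefinite solvers can replace. Ahmadi, Kothari and Tang [2] recently gave a direct algorithm, which estimates eigenvalues by counting walks and updates weights multiplicatively. Their analysis, like ours, measures progress toward an unknown coloring.

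The ingredients of our proof are known. The matrices come from the semidefinite relaxation of $k$-MCS by Kuryatnikova, Sotirov and Vera [12], studied further in [4, 6]. The test vector is the usual one for deriving clique inequalities from such relaxations. The distance argument is that of the relaxation method [1, 14], also familiar from the perceptron. Switching between feasibility steps and objective steps is due to Polyak [15], and letting a failed rounding supply a separating direction is the round-or-cut idea [7]. Our contribution is to combine them into a direct proof of the bicriteria theorem.

**Notation** Let $n=|V|$ and $m=n+1$, and let $\omega$ and $\chi$ denote clique number and chromatic number. A graph is *perfect* if $\chi=\omega$ in each of its induced subgraphs. Matrices are indexed by $V\cup\{0\}$, where $0$ is a new symbol. We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|=\langle A,A\rangle^{1/2}$.

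## 2 Large *k*-Colorable Subgraphs

The $k$-MCS problem is polynomially solvable on interval graphs [3], but NP-hard on split graphs when $k$ is part of the input [16]. When no extra colors are allowed, Fiorini et al. [8] approximate the omitted weight in perfect graphs within a factor of $(k+2)/2$, by linear programming.

### 2.1 Bicriteria Approximation

We use one routine from linear algebra: *given a rational symmetric matrix $B$, Gaussian elimination finds in polynomial time a rational vector $z$ with $z^{\mathsf T}Bz<0$, or shows that none exists.* Namely, while some diagonal entry is positive, complete the square in that variable and eliminate it. The remaining form is either zero, or negative at some $e_i$ or $e_i\pm e_j$. In the latter case, choose the eliminated variables so that the squares vanish. The intermediate entries are ratios of minors of $B$, so they have polynomial size.

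**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given any graph $G$ with nonnegative rational weights and integers $k\ge1$ and $t\ge2$, finds a set $S\subseteq V$ with*

$$\omega(G[S])\le tk\qquad\text{and}\qquad w(V\setminus S)\le\frac{t}{t-1}\,\mathrm{OPT}_k .$$

*In particular, if $G$ is perfect, then $S$ is a $(t,\frac t{t-1})$-approximation to $k$-MCS.*

*Proof.* Let $s=tk+1$. We may assume $s\le n$, since otherwise $S=V$ works. Put $\epsilon=1/(3ts)$ and $N=(2m/\epsilon)^2$. Let $\mathcal A$ be the affine space of symmetric matrices $M$ with

$$M_{00}=k,\qquad M_{0v}=M_{vv}\quad(v\in V),\qquad M_{uv}=0\quad(uv\in E).$$

The orthogonal projection $\Pi$ of a symmetric matrix onto $\mathcal A$ resets the prescribed entries and replaces $M_{0v},M_{v0},M_{vv}$ by their mean. The algorithm is as follows.

```
M ← the matrix with M_00 = k and zeros elsewhere
repeat N times
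   if some z satisfies zᵀMz < −ε zᵀz then
      D ← zzᵀ / zᵀz
   else
      T ← {v ∈ V : M_vv < 1/t − ε}
      Record V \ T, and leave the loop if w(T) = 0.
      D ← the matrix with D_vv = w_v/w(T) for v ∈ T, zeros elsewhere
   M ← Π(M + εD), with entries rounded down to multiples of 1/N
Output the heaviest recorded set.
```

In both branches $\|D\|\le1$, and rounding keeps $M$ in $\mathcal A$.

*No recorded set contains a clique of size $s$.* Suppose $C$ is such a clique. Let $z$ be $1$ on $C$, $-1$ at the index $0$, and zero elsewhere. At the time of recording,

$$z^{\mathsf T}Mz=k-\sum_{v\in C}M_{vv}\le k-\frac st+s\epsilon=-2s\epsilon<-(s+1)\epsilon=-\epsilon\,z^{\mathsf T}z. \tag{1}$$

So the first branch would have been taken, a contradiction.

*Some recorded set meets the weight bound.* Suppose not. Then all $N$ rounds are executed. Fix an optimal set $S^*$ and a $k$-coloring of it. In $\mathbf R^k$, let $a_0=(1,\dots,1)$, let $a_v=e_i$ if $v\in S^*$ has color $i$, and let $a_v=0$ if $v\in V\setminus S^*$. The Gram matrix $M^*=(a_i\cdot a_j)$ is positive semidefinite and lies in $\mathcal A$. Its diagonal on $V$ is the indicator of $S^*$. We claim that in every round

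$$\langle D,M^*-M\rangle>\epsilon. \tag{2}$$

In the first branch, $\langle D,M^*\rangle\ge0$ and $\langle D,M\rangle<-\epsilon$. In the second, our supposition gives $\mathrm{OPT}_k<(1-\frac1t)\,w(T)$, so

$$\langle D,M^*\rangle=\frac{w(T\cap S^*)}{w(T)}\ge1-\frac{\mathrm{OPT}_k}{w(T)}>\frac1t,$$

while $\langle D,M\rangle$ is an average of numbers below $\frac1t-\epsilon$. This proves (2).

Now follow the distance $d=\|M^*-M\|$. Initially $d<m$, since $M^*-M$ is a 0/1 matrix of order $m$ with a zero entry. By (2), the distance $d'$ from $M+\epsilon D$ to $M^*$ satisfies

$$d'^2=d^2-2\epsilon\langle D,M^*-M\rangle+\epsilon^2\|D\|^2\le d^2-\epsilon^2 .$$

As long as $d<m$, this gives $d-d'\ge\epsilon^2/(2m)=2m/N$. Projection does not increase the distance to $M^*\in\mathcal A$, and rounding adds at most $m/N$. Thus $d$ falls by at least $m/N$ in every round. After $N$ rounds it is negative, which is absurd.

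*Running time.* There are at most $N=O(n^6)$ rounds, since $t<s\le n$. The test in each round is Gaussian elimination on $M+\epsilon I$. A round moves $M$ by at most $\epsilon+m/N\le1$. The entries of $M$ are therefore multiples of $1/N$ of absolute value at most $k+N$, and have $O(\log n)$ bits.

Finally, if $G$ is perfect, then $\chi(G[S])=\omega(G[S])\le tk$. ∎

As in [9, Theorem 1], the output is the subgraph, without a coloring of it.

The proof also covers every fixed rational $t=p/q>1$, as used in the treatment of Threshold coloring in [9]. Take $s=\lfloor tk\rfloor+1$ and $\epsilon=1/(3ps)$. Then $s/t-k\ge1/p=3s\epsilon$, which is all that (1) requires.

The extension to other graph classes in [9, Theorem 2] assumes a subroutine that returns a clique or a coloring. Since Theorem 1 holds for every graph, we get an analogue that needs no such subroutine.

**Corollary 1.** *If every induced subgraph $H$ of $G$ satisfies $\chi(H)\le\rho\,\omega(H)$, then the set found in Theorem 1 is a $(\rho t,\frac t{t-1})$-approximation to $k$-MCS.*

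### 2.2 A Shortcut Using the Ellipsoid Method

For a reader who takes the machinery of [10] as given, the case of perfect graphs reduces to the thresholding step alone. This is standard rounding in the manner of [11], and Section 2.1 does not depend on it.

By [10], a maximum weight clique of a perfect graph can be found in polynomial time. Also by [10], polynomial-time separation implies polynomial-time linear optimization over a polytope whose defining inequalities each have polynomial size. Hence we can minimize $\sum_v w_v(1-x_v)$ over all $x\in[0,1]^V$ satisfying $\sum_{v\in C}x_v\le k$ for every clique $C$.

Let $S=\{v:x_v\ge1/t\}$. A clique in $S$ has at most $tk$ vertices. Since the indicator of an optimal set is feasible,

$$\Bigl(1-\frac1t\Bigr)\,w(V\setminus S)\le\sum_v w_v(1-x_v)\le\mathrm{OPT}_k .$$

In Section 2.1, the diagonal of $M$ plays the part of $x$.

## 3 Rent-or-Buy Coloring

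In Rent-or-Buy coloring, every vertex must be colored and a color class $I$ costs $\min(w(I),1)$. For completeness, we recall how [9] derives its guarantee for this problem. The output is now a coloring, so this application needs the fact that a perfect graph can be optimally colored in polynomial time [10, 2], as it does in [9].

**Corollary 2 ([9]).** *Rent-or-Buy coloring has a polynomial-time 2-approximation on perfect graphs.*

*Proof.* For $k=1,\dots,n$, obtain $S_k$ from Theorem 1 with $t=2$. Put $S_0=\emptyset$ and $\mathrm{OPT}_0=w(V)$. Color $G[S_k]$ optimally and give every other vertex its own color. This costs at most $2k+2\,\mathrm{OPT}_k$. Return the cheapest of these colorings.

If an optimal coloring has exactly $k$ classes of weight at least 1, then its other classes have total weight at least $\mathrm{OPT}_k$. Its cost is thus at least $k+\mathrm{OPT}_k$. ∎

## References

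1. S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.* 6:382–392, 1954.
2. A. A. Ahmadi, P. K. Kothari, Y. Tang. A polynomial-time algorithm for coloring perfect graphs based on walk counting. arXiv:2607.09309, 2026.
3. E. M. Arkin, E. B. Silverberg. Scheduling jobs with fixed start and end times. *Disc. Applied Math.* 18:1–8, 1987.
4. M. Barkel, R. Sotirov. Improved semidefinite programming bounds for the maximum $k$-colorable subgraph problem. arXiv:2605.02456, 2026.
5. R. Bar-Yehuda, K. Bendel, A. Freund, D. Rawitz. Local ratio: A unified framework for approximation algorithms. *ACM Comput. Surv.* 36(4):422–463, 2004.
6. M. K. Carli Silva, G. Coutinho, T. Oliveira, L. Tunçel. On some $k$-fold generalizations of Lovász theta and their sandwich theorems. arXiv:2609.06312, 2026.
7. R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
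8. S. Fiorini, R. Krithika, N. S. Narayanaswamy, V. Raman. Approximability of clique transversal in perfect graphs. *Algorithmica* 80(8):2221–2239, 2018.
9. T. Fukunaga, M. M. Halldórsson, H. Nagamochi. "Rent-or-Buy" scheduling and cost coloring problems. *FSTTCS*, 2007.
10. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
11. D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.* 11(3):555–556, 1982.
12. O. Kuryatnikova, R. Sotirov, J. Vera. The maximum $k$-colorable subgraph problem and related problems. arXiv:2001.09644, 2020.
13. L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25(1):1–7, 1979.
14. T. S. Motzkin, I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.* 6:393–404, 1954.
15. B. T. Polyak. A general method of solving extremum problems. *Soviet Math. Doklady* 8:593–597, 1967.
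16. M. Yannakakis, F. Gavril. The maximum $k$-colorable subgraph problem for chordal graphs. *Inform. Process. Lett.* 24(2):133–137, 1987.
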